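# The Second-Order Price of Nash Fairness in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret, introduced by Barman, Khan, Maiti, and Sawarni, evaluates a bandit algorithm by the geometric mean of its expected rewards. For $k$ arms with rewards in $[0,1]$ and horizon $T$, they obtained Nash regret $O(\sqrt{k\log T/T})$. The accompanying lower bound is inherited from average regret, so it does not show that fairness costs anything.

We determine this cost up to a factor of $\log^2k$. If $\mathrm{NR}^*$ and $\mathrm R^*$ denote the *exact* minimax values of Nash regret and average regret, then
$$\mathrm R^*+\Omega\left(\frac kT\right)\ \le\ \mathrm{NR}^*\ \le\ \mathrm R^*+O\left(\frac{k\log^2k}{T}\right).$$
The lower bound holds once $T$ exceeds a constant multiple of $k$, and the upper bound once $T$ exceeds a fixed polynomial in $k$. Thus fairness costs about $k$ rounds' worth of reward, however long the horizon. For the generalized mean with exponent $p\le0$, both additive terms are multiplied by $1-p$ at large horizons. The proofs do not require knowing either minimax value.

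## 1 Introduction

When each round of a multi-armed bandit (MAB) serves a different person, exploration is paid for by some people and benefits others. Average regret ignores how this burden is shared. Barman et al. [BKMS23] therefore proposed to aggregate the $T$ expected rewards by their Nash social welfare, i.e., their geometric mean. *Nash regret* is the amount by which this welfare falls short of the optimal mean.

Barman et al. showed that UCB can have Nash regret close to $1$, and gave an algorithm with Nash regret $O(\sqrt{k\log T/T})$. By the AM-GM inequality, the classical $\Omega(\sqrt{k/T})$ lower bound on average regret applies to Nash regret too.

These bounds leave open whether a designer who wants fairness has to give anything up. The two minimax values could be equal, or differ by a constant factor, or differ by $\sqrt{\log T}$. Removing the logarithm would still leave the first two possibilities. The current work compares the two values directly.

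**Our Results and Techniques.** We prove that every algorithm has worst-case Nash regret at least $\mathrm R^*+\Omega(k/T)$ (Theorem 1). To our knowledge, this is the first lower bound in the model of [BKMS23] that exceeds the minimax average regret. It follows from a structural result: every nearly minimax algorithm treats the agents unequally on the hardest instances (Theorem 2).

An explicit hard family does not suffice here, since its Bayes regret would have to be within $O(k/T)$ of the unknown $\mathrm R^*$. We work instead with an abstract least favorable prior. If an algorithm served all rounds almost equally under this prior, then a vanishing fraction of its rounds would already produce an arm with expected gap about $\mathrm R^*$. We show that the remaining rounds could then be used to beat the minimax value.

We also give an algorithm with Nash regret at most $\mathrm R^*+O(k\log^2k/T)$ (Theorem 3). In particular, the factor $\sqrt{\log T}$ in [BKMS23] can be removed, and $\mathrm{NR}^*/\mathrm R^*\to1$ as $T\to\infty$.

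On the hardest instances, our algorithm usually runs an exactly minimax algorithm for average regret. With small probability it runs a modification that saves regret when some gaps are large. The main modification answers requests for a poor arm by *replaying* stored samples, and gives the freed rounds to better arms. Replaying is arranged so that the minimax algorithm still sees an exactly i.i.d. instance. Its guarantee therefore applies without loss.

Both bounds extend to generalized means with $p\le0$, a direction proposed in [BKMS23].

**Additional Related Work.** Nash and $p$-mean regret have since been studied for bounded rewards [KJBT25], sub-Gaussian rewards [SPC25], linear bandits [SPB23, SPC26], and trajectory-wise objectives [Gho26]. These works give rates and leave constant and logarithmic factors undetermined.

The closest lower bound is due to Sarkar, Dutta, and Chowdhury [SDC26]. For $1$-sub-Gaussian rewards and fixed $p<0$, they prove a lower bound of order $\sqrt{k^{\max\{1,|p|\}}/T}$ and match it up to logarithms. Their hard instances have noisy arms of mean zero, which cannot occur with nonnegative rewards. For rewards in $[0,1]$, we show that $p$ does not affect even the leading constant as $T\to\infty$.

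Second-order minimax theory is classical in estimation (e.g., [Bic81]), and the exact minimax regret of two-armed bandits was studied in [Bat83]. Several of our tools have known origins. Stopping uniform exploration at a reward threshold comes from [BKMS23]. The scan in Lemma 6 is a sequential test of the kind used for many-armed bandits [BCZ+97]. Replaying is a lazily drawn bootstrap [Efr79], and producing more samples than one consumes is the theme of sample amplification [AGSV20].

## 2 Notation and Preliminaries

There are $k\ge2$ arms with i.i.d. rewards in $[0,1]$, and the horizon $T\ge k$ is known. Arm $i$ has mean $\mu_i$ and gap $\Delta_i:=\mu^*-\mu_i$, where $\mu^*:=\max_i\mu_i$. An algorithm pulls arm $I_t$ in round $t$, and pulls arm $i$ a total of $N_i$ times. Agent $t$ has expected reward $u_t:=\mathbb E[\mu_{I_t}]$, and $\bar u$ is the average of the $u_t$. The *cumulative regret* and the *dispersion* are
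$$\mathrm{Reg}:=T(\mu^*-\bar u)=\sum_i\Delta_i\,\mathbb E[N_i],\qquad \mathrm{Dis}:=\sum_{t=1}^T(u_t-\bar u)^2 .$$

Write $M_0:=(\prod_tu_t)^{1/T}$, and $M_p:=(\frac1T\sum_tu_t^p)^{1/p}$ for $p<0$, with $M_p=0$ if some $u_t=0$. The $p$-mean regret is $\mathrm{NR}_p:=\mu^*-M_p$, and Nash regret is the case $p=0$. Throughout, $p\le0$ and $\rho:=1-p\ge1$. With infima over algorithms and suprema over instances, define
$$V:=\inf\sup\mathrm{Reg},\qquad \mathrm R^*:=V/T,\qquad \mathrm{NR}_p^*:=\inf\sup\mathrm{NR}_p,\qquad \mathrm{NR}^*:=\mathrm{NR}^*_0 .$$

We use the scales $\delta:=\sqrt{k/T}$ and $U:=\sqrt{kT}$, so that $T\delta=U$ and $U\delta=k$. The rescaled gaps are $x_i:=\Delta_i/\delta$. Let $\bar x$ and $\bar\mu$ be the averages of the $x_i$ and the $\mu_i$, and let $D:=\max_i\Delta_i\le k\delta\bar x$. Logarithms are natural. A procedure that would run beyond round $T$ is cut off there, which cannot increase its regret.

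**Minimax algorithms.** Replacing each observed reward $Y$ by a Bernoulli$(Y)$ draw turns any instance into the Bernoulli instance with the same means (cf. [AG12]). So it suffices to consider Bernoulli instances $\mu\in[0,1]^k$.

On these instances there are finitely many deterministic algorithms, each with regret continuous in $\mu$. The minimax theorem gives an algorithm $\pi^*$ with $\mathrm{Reg}\le V$ on every instance. It also gives a *least favorable prior* $Q$, for which
$$\mathbb E_{\mu\sim Q}[\mathrm{Reg}]\ge V\quad\text{for every algorithm.}\tag{1}$$
Averaging over relabelings of the arms, we take $Q$ to be exchangeable.

**Known results.** Besides standard concentration inequalities, we use the following.

- **(F1)** $V\ge U/20$ ([ACFS02]; see [BC12, Theorem 3.4]).
- **(F2)** On $j$ arms, mirror descent with potential $-2\sum_i\sqrt{w_i}$ and learning rate $\eta$ has $\mathrm{Reg}\le2\sqrt j/\eta+\eta\sum_{t,i}\mathbb E\sqrt{w_{t,i}}$, where $w_t$ is its sampling distribution ([AB09]; see [BC12, Section 5.4]).
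- **(F3)** The KL divergence between the histories under $\mu$ and $\mu'$ equals $\sum_i\mathbb E_\mu[N_i]\,\mathrm{kl}(\mu_i,\mu_i')$ [LS20, Lemma 15.1]. Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}$.
- **(F4)** If all $u_t\in[0,b]$, then $\bar u-M_0\ge\mathrm{Dis}/(2bT)$ ([CF78], extended to zero values by continuity).

Taking $\eta=\alpha/\sqrt T$ in (F2) and applying Jensen's inequality gives
$$\mathrm{Reg}\le\frac{2\sqrt{jT}}{\alpha}+\alpha\sum_i\sqrt{\mathbb E[N_i]}.\tag{2}$$
For $\alpha=\sqrt2$ this is at most $\sqrt{8jT}$. Hence $V\le3U$.

**An additive loss.** For $\mu^*>0$ and $u\in(0,\mu^*]$, put $\ell(u):=\int_u^{\mu^*}(\mu^*/z)^\rho\,dz$. This function is decreasing, has $\ell''\ge\rho$, and is affine in $u^p$ (in $\log u$ if $p=0$). Consequently, when all $u_t>0$,
$$\frac1T\sum_t\ell(u_t)=\ell(M_p),\qquad \mu^*-u\le\ell(u)\le(\mu^*-u)\left(\frac{\mu^*}u\right)^\rho.\tag{3}$$

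Finally, fix $\epsilon:=10^{-6}$. The next lemma, proved in Appendix A, says that instances with extreme means are easy.

**Lemma 1.** *Let $T\ge1/\epsilon$ and $j\le k$. There is a $j$-armed algorithm with $\mathrm{Reg}\le U/40$ whenever all means lie in $[0,4\epsilon]$. There is also one for $[1-4\epsilon,1]$.*

## 3 The Lower Bound

This section separates the two minimax values.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $T\ge Ck$,*
$$\mathrm{NR}^*\ge\mathrm R^*+\frac{ck}T .$$
*More generally, $\mathrm{NR}^*_p\ge\mathrm R^*+c\rho k/T$ for all $p\le0$ and $T\ge C\rho^4k$.*

We derive it from the following statement, which involves no welfare function.

**Theorem 2.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $T\ge C_0k$, and let $Q$ be an exchangeable least favorable prior. Every algorithm with $\mathrm{Reg}\le V+c_0U$ on all instances satisfies $\mathbb E_Q[\mathrm{Dis}]\ge c_0k$.*

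### 3.1 Dispersion Analysis

Suppose that Theorem 2 fails. Then, for each integer $r\ge1$, there are $k$, a horizon $T\ge rk$, a prior $Q$ as in the theorem, and an algorithm $\pi$ such that
$$\sup_\mu\mathrm{Reg}\le V+U/r\qquad\text{and}\qquad\mathbb E_Q[\mathrm{Dis}]\le k/r.\tag{4}$$
All limits in this subsection are as $r\to\infty$; in particular, $\delta\to0$. Passing to a subsequence, assume that $V/U\to v\in[1/20,3]$, and that either $k$ is constant or $k\to\infty$.

We may also assume that $\pi$ begins by relabeling the arms uniformly at random. This preserves (4), because $\mathrm{Dis}$ is convex in $(u_t)$ and $Q$ is exchangeable.

A *probe* runs $\pi$ for $m:=\lceil T/\sqrt r\rceil=o(T)$ rounds and returns the arm $J$ pulled in a uniformly random one of them. Put $X:=\Delta_J/\delta$. Unsubscripted probabilities and expectations include the draw $\mu\sim Q$. The contradiction has three parts.

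- Lemma 2: $X$ concentrates at $v$.
- Lemma 4: This is impossible if $k$ is constant.
- Lemma 6: It is also impossible if $k\to\infty$.

The two auxiliary claims below are proved in Appendix B.

**Lemma 2.** *$\mathbb E|X-v|\to0$. In particular, a probe has expected regret $m\delta\,\mathbb E[X]=o(U)$.*

*Proof.* Let $a(\mu):=\mathbb E_\mu[X]=\frac1{m\delta}\sum_{t\le m}(\mu^*-u_t)$ and $y(\mu):=\mathrm{Reg}/U=(\mu^*-\bar u)/\delta$. By Cauchy–Schwarz and (4),
$$\mathbb E(a-y)^2\le\frac{\mathbb E_Q[\mathrm{Dis}]}{m\delta^2}\le\frac1{\sqrt r}.$$
Also, $y\le V/U+1/r$ everywhere, while $\mathbb E[y]\ge V/U$ by (1). Hence $\mathbb E|y-V/U|\le2/r$. It follows that $\mathbb E|a-v|\to0$, so $\mathbb E[X]\to v$ and a probe costs $o(U)$.

Now consider the following algorithm. Run two independent probes, which return $J,J'$ with rescaled gaps $X,X'$. Pull each of these arms $n:=\lfloor T/4\rfloor$ times. Then pull the one with the larger total $T-2n$ times, breaking ties at random.

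Condition on $\mu,J,J'$, and suppose that $d:=|\mu_J-\mu_{J'}|>0$. Let $Z$ be the better arm's total minus the worse arm's total. The function $\log\frac z{1-z}$ has slope at least $4$. So exchanging the two reward sequences shows that
$$\mathbb P\{Z=-j\}\le e^{-4dj}\,\mathbb P\{Z=j\}\qquad(j>0).$$
Together with Hoeffding's inequality, this gives
$$\mathbb P\{Z>0\}-\mathbb P\{Z<0\}\ge(1-e^{-2nd^2})\,\mathbb P\{Z\ge nd/2\}\ge(1-e^{-nd^2/4})^2 .$$
For $T\ge20$, the right-hand side is at least $\phi(|X-X'|)$, where $\phi(z):=(1-e^{-z^2/10})^2$. The Bayes regret of this algorithm is therefore at most
$$U\left(\mathbb E[X]-\tfrac14\,\mathbb E\big[|X-X'|\,\phi(|X-X'|)\big]+o(1)\right).$$

By (1), $\mathbb E[|X-X'|\phi(|X-X'|)]\to0$. Since $\phi$ is increasing and positive on $(0,\infty)$, we get $\mathbb E|X-X'|\to0$. Given $\mu$, the variable $X'$ is independent of $X$ and has mean $a$. Hence $\mathbb E|X-a|\le\mathbb E|X-X'|\to0$. ∎

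**Claim 3.** *If $k$ is constant, then $Q\{\mu^*\in[\epsilon,1-\epsilon]\}\to1$.*

**Lemma 4.** *The number of arms cannot be constant along the subsequence.*

*Proof.* Suppose it is. Fix $\mu$ with $\mu^*\in[\epsilon,1-\epsilon]$, an optimal arm $i^*$, and an arm $i$ with $x_i\le4$. Let $\mu'$ be obtained by exchanging the means of these two arms. By the symmetry of $\pi$, we have $\mathbb P_\mu\{J=i\}=\mathbb P_{\mu'}\{J=i^*\}$.

By (F3), the divergence between the probe's histories under $\mu$ and $\mu'$ is $O(m\delta^2)=O(km/T)=o(1)$, uniformly in $\mu$. Pinsker's inequality gives $\mathbb P_\mu\{J=i\}\le\mathbb P_\mu\{J=i^*\}+o(1)$. Summing over $i$ and using Claim 3,
$$\mathbb P\{X\le4\}\le k\,\mathbb P\{X=0\}+o(1).$$
Since $1/20\le v\le3$, Lemma 2 implies that the left side tends to $1$ and the right side to $0$. ∎

The remaining case needs a better constant than (F1) provides.

**Claim 5.** *If $k\to\infty$, then $v\ge0.45$.*

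**Lemma 6.** *The number of arms cannot tend to infinity along the subsequence.*

*Proof.* Suppose it does. We construct an algorithm that violates (1).

Run a probe, and estimate $\mu_J$ from $\lceil T/\sqrt k\rceil$ further pulls of $J$. These steps cost $o(U)$. Write the estimate as $\mu_J+\xi\delta$, so that $\mathbb E[\xi^2]\le1/(4\sqrt k)\to0$. Set
$$\theta:=\mu_J+(\xi+0.05)\delta,\qquad b:=0.02/\delta .$$
For the next $T$ rounds, *scan* the arms in the order $1,\dots,k$. Stay with an arm until the sum of $(\text{reward}-\theta)$ over its scan pulls drops below $-b$, and then move to the next arm. If all arms have been dropped, pull $J$ in the remaining rounds.

Condition on $\mu,J,\xi$, and let $N_i$ count the scan pulls of arm $i$. Compared with pulling $J$ in all $T$ rounds, the expected gain is $\sum_i(\mu_i-\mu_J)\mathbb E[N_i]$. An arm's running sum never falls below $-b-2$, so Wald's identity gives
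$$(\mu_i-\mu_J)\,\mathbb E[N_i]\ge(\xi+0.05)\,\delta\,\mathbb E[N_i]-b-2.\tag{5}$$

Fix an optimal arm $i^*$, and let $\tau:=\sum_{i<i^*}N_i\le T$. If $\mu^*>\theta$, Hoeffding's lemma shows that $\exp\big(-8(\mu^*-\theta)\sum(\text{reward}-\theta)\big)$ is a supermartingale along the rewards of $i^*$. By Ville's inequality, the running sum of $i^*$ never drops below $-b$ with probability at least
$$q:=1-e^{-8b(\mu^*-\theta)^+}=1-e^{-0.16(X-\xi-0.05)^+}.$$
This event is independent of $\tau$, so $\mathbb E[N_{i^*}]\ge q(T-\mathbb E[\tau])$. Applying (5) to all other arms, the gain is at least
$$0.05\,\delta\,\mathbb E[\tau]+X\delta q\,(T-\mathbb E[\tau])-|\xi|\delta T-k(b+2)\ \ge\ U\big(\min\{0.05,Xq\}-|\xi|-0.02-2\delta\big).$$

Now remove the conditioning. We have $X\to v\ge0.45$ in probability and $\mathbb E|\xi|\to0$. Moreover, $0.45(1-e^{-0.064})>0.027$. So the expected gain is at least $(0.007-o(1))U$. The Bayes regret is thus at most $(v-0.007+o(1))U$, which is eventually less than $V$. ∎

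Lemmas 4 and 6 exclude both cases, which proves Theorem 2.

### 3.2 Proof of Theorem 1

Take $C:=\max\{C_0,64\}$ and $c:=c_0/4$, and fix an algorithm. If $T\cdot\mathrm{NR}_p>V+c_0U$ on some instance, we are done, since $U\ge\rho k$.

Otherwise, every instance has $\mathrm{Reg}\le V+c_0U$ and $\mu^*-M_p\le4\delta$. We claim that every instance then satisfies
$$T(\bar u-M_p)\ge\rho\,\mathrm{Dis}/4.\tag{6}$$

If $\mu^*\le1/\rho$, which always holds for Nash regret, then (6) follows from $M_p\le M_0$ and (F4).

If $\mu^*>1/\rho$, then $(M_p/\mu^*)^\rho\ge1-4\delta\rho^2\ge1/2$. So $|\ell'|\le2$ on $[M_p,\mu^*]$. Using (3) and $\ell''\ge\rho$,
$$2(\bar u-M_p)\ge\ell(M_p)-\ell(\bar u)\ge\frac{\rho\,\mathrm{Dis}}{2T}.$$

This proves (6). By (1), (6), and Theorem 2,
$$\mathbb E_Q[T\cdot\mathrm{NR}_p]\ge V+c_0\rho k/4,$$
and the theorem follows. ∎

## 4 A Nearly Matching Algorithm

Algorithm 1 first estimates all means to within a small fraction of $\mu^*$. If the instance is visibly easy, it calls an algorithm whose regret is well below $V$. These are the algorithms of Lemma 1 and the algorithms $\mathcal A_j$ of Section 4.1. Otherwise, it calls the Lottery of Section 4.2.

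> **Algorithm 1.** Set $H:=\lceil T^{1/3}\rceil$ and $\zeta:=T^{-1/8}$.
>
> *Phase I.* Pull uniformly random arms until the total reward is $H$. Let $\tau$ be the number of rounds used and $H_i$ the reward collected from arm $i$. Set
> $$\widehat\mu_i:=kH_i/\tau,\qquad \widehat\mu^*:=\max_i\widehat\mu_i,\qquad S:=\{i:\widehat\mu_i\ge(1-3\zeta)\widehat\mu^*\}.$$
>
> *Phase II* (with fresh samples).
>
> (a) If $\widehat\mu^*\notin[2\epsilon,1-2\epsilon]$, run the corresponding algorithm of Lemma 1 on $S$.
>
> (b) Otherwise, if $|S|<k$, run $\mathcal A_{|S|}$ on $S$.
>
> (c) Otherwise, run the Lottery.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k\ge2$, $p\le0$, and $T\ge k^{C\rho}$, Algorithm 1 satisfies on every instance*
$$\mathrm{NR}_p\le\mathrm R^*+\frac{C\rho\,k\log^2k}{T}.$$

Throughout this section, $T\ge k^{C\rho}$ with $C$ sufficiently large. In particular, any fixed polynomial in $\rho$, $k^\rho$, and $\log T$ is smaller than any fixed positive power of $T$.

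### 4.1 Two Ways to Save Regret

The first saving comes from discarding arms. Its proof appears in Appendix C.

**Lemma 7.** *There is an absolute constant $c_1\in(0,1/40]$ with the following property. For each $1\le j\le k$, some $j$-armed algorithm $\mathcal A_j$ has*
$$\mathrm{Reg}\le V-c_1(k-j)\,U/k$$
*whenever all means lie in $[\epsilon,1-\epsilon]$. Here $V$ and $U$ still refer to $k$ arms.*

Discarding one arm saves only order $U/k$, whereas $\pi^*$ might spend most of its regret on that arm. The second saving is proportional to what $\pi^*$ spends.

> **Replay$(i,n)$.** Keep $n$ initially empty cells and run $\pi^*$. Requests for arms other than $i$ are executed as usual. When $\pi^*$ requests arm $i$, choose a cell uniformly at random.
>
> - If the cell is empty, pull arm $i$, store the reward there, and report it to $\pi^*$.
> - If the cell is full, report its content to $\pi^*$, and use the round to pull a uniformly random arm.

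Let $L_0:=B\log^2k$ for a large absolute constant $B$. Define the scales, test lengths, and cell counts by
$$\mathcal L:=\{2^jL_0:j\ge0\}\cap(0,5\zeta/\delta],\qquad n_L:=2\left\lceil\frac{32\log(kL)}{(L\delta)^2}\right\rceil,\qquad \mathcal N_L:=\{2^jn_L:j\ge0\}\cap[1,T].$$
For $L\in\mathcal L$ we have $L\delta\le1$, and so
$$64\log(kL)\le n_L(L\delta)^2\le66\log(kL),\qquad|\mathcal N_L|\le3\log(kL).\tag{7}$$

Put $g_i:=\bar\mu-\mu_i=\delta(x_i-\bar x)$. Write $\mathbb P^*$ and $\mathbb E^*$ for an unmodified run of $\pi^*$ on the true instance.

**Lemma 8.** *Suppose all means lie in $[\epsilon,1-\epsilon]$. Let $L\in\mathcal L$, $n\in\mathcal N_L$, and $g_i\ge L\delta$. With $c_2:=1/12800$, Replay$(i,n)$ has*
$$\mathrm{Reg}\le V+g_in_L-c_2\,g_i\,n\,\mathbb P^*\{N_i\ge n\}.$$

*Proof.* Write $g:=g_i$, and let $N$ be the number of requests for arm $i$. We may imagine that the cells are filled in advance with i.i.d. Bernoulli$(\mu_i)$ values, each revealed on the first visit. Let $z$ be their average. The cell choices for all $T$ possible requests are also drawn in advance.

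*Step 1: the guarantee of $\pi^*$ applies.* Given the cell contents, $\pi^*$ faces the Bernoulli instance in which $\mu_i$ is replaced by $z$. Since arm $i$ is suboptimal, that instance has optimal mean at least $\mu^*$. So the expected *reported* reward is at least $T\mu^*-V$.

Let $d_s$ be the number of cells revealed before request $s$, and let $\Sigma_d$ be the sum of the first $d$ revealed values. Given the history before request $s$, its real reward exceeds its reported reward by $(d_s\bar\mu-\Sigma_{d_s})/n$ in expectation.

Put $Z_d:=(\Sigma_d-d\mu_i-dg/2)^+$, so that $d\bar\mu-\Sigma_d\ge dg/2-Z_d$. Then
$$\mathrm{Reg}\le V-\frac g{2n}\,\mathbb E\Big[\sum_{s\le N}d_s\Big]+\frac1n\sum_{s\le T}\mathbb E[Z_{d_s}].\tag{8}$$

*Step 2: the two sums.* The inequality $y^+\le e^{2gy}/(2g)$ and Hoeffding's lemma give $\mathbb E[Z_d]\le e^{-dg^2/2}/(2g)$. The sequence $(d_s)$ is independent of $(Z_d)$. In expectation, it stays at each value $d\le n/2$ for at most two steps. Hence
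$$\sum_{s\le T}\mathbb E[Z_{d_s}]\le\frac1{2g}\Big(2\sum_{d\ge0}e^{-dg^2/2}+Te^{-ng^2/4}\Big)\le\frac7{2g^3}.$$
For the last step, the geometric series is at most $3/g^2$. Also, $g^2e^{-ng^2/4}$ is decreasing for $g\ge L\delta$, so $Tg^2e^{-ng^2/4}\le kL^2(kL)^{-16}\le1$.

Each of the first $n/2$ cell choices is new with conditional probability at least $1/2$. So $d_{n/2+1}\ge n/8$, except with probability at most $e^{-n/16}$. Therefore
$$\frac g{2n}\,\mathbb E\Big[\sum_{s\le N}d_s\Big]\ge\frac{gn}{32}\big(\mathbb P\{N\ge n\}-e^{-n/16}\big)\ge\frac{gn}{32}\,\mathbb P\{N\ge n\}-\frac g2 .$$
Since $ng^2\ge n_Lg^2\ge64$, we have $\frac7{2ng^3}+\frac g2\le gn_L$. Thus (8) yields
$$\mathrm{Reg}\le V+gn_L-\frac{gn}{32}\,\mathbb P\{N\ge n\}.$$

*Step 3: change of measure.* It remains to prove that $\mathbb P\{N\ge n\}\ge\mathbb P^*\{N_i\ge n\}/400$. This event depends on the reports for arm $i$ only through the first $n$ of them. For a sequence of $n$ reports with $s$ ones, its probability under replay divided by its probability under true sampling equals
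$$\mathbb E_z\left[\Big(\frac z{\mu_i}\Big)^s\Big(\frac{1-z}{1-\mu_i}\Big)^{n-s}\right].$$

Suppose $s\ge n\mu_i$; the other case is symmetric. Restrict the expectation to the event
$$0\le z-\mu_i\le2\sqrt{\mu_i(1-\mu_i)/n}.$$
As $n\ge(5\zeta)^{-2}$ is large and $\mu_i\in[\epsilon,1-\epsilon]$, the Berry–Esseen theorem shows that this event has probability at least $0.4$. On it, the integrand is nondecreasing in $s$. Hence it is at least
$$e^{-n\,\mathrm{kl}(\mu_i,z)}\ge\exp\left(-\frac{4\mu_i(1-\mu_i)}{z(1-z)}\right)\ge e^{-5}.$$
The ratio is therefore at least $0.4e^{-5}>1/400$ for every sequence. ∎

### 4.2 The Lottery

Set $\Lambda:=2\rho/\epsilon$ and $A:=\Lambda\max\{22/c_1,\,16/c_2\}$.

> **Algorithm 2 (Lottery).** Execute exactly one of the following options.
>
> - **Screen$(L)$**, with probability $A\delta L$ for each $L\in\mathcal L$. Pull every arm $n_L$ times. Keep the arms whose empirical mean is within $L\delta/2$ of the largest. If $j$ arms are kept, run $\mathcal A_j$ on them.
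> - **Test$(i,L,n)$**, with probability $A\delta L$ for each $i\in[k]$, $L\in\mathcal L$, and $n\in\mathcal N_L$. Estimate $g_i$ from $n_L$ pulls of arm $i$ and $n_L$ uniformly random pulls. If the estimate is at least $\frac32L\delta$, run Replay$(i,n)$. Otherwise, run $\pi^*$.
> - **Default**, with the remaining probability. Run $\pi^*$.

The non-default options have total probability at most $10A\zeta(1+3k\log(kT))\le1/k$, so the Lottery is well defined. The next lemma shows that its savings pay for a penalty on squared gaps.

**Lemma 9.** *If all means lie in $[\epsilon,1-\epsilon]$ and $D\le5\zeta$, then the Lottery satisfies*
$$\sum_i(\Delta_i+\Lambda\Delta_i^2)\,\mathbb E[N_i]\le V+O(\rho k\log^2k)-k\bar x .$$

*Proof.* Put $\kappa_L:=\log(kL)/(\delta L^2)$, so that $n_L\delta\le66\kappa_L$. By Hoeffding's inequality and (7), an average of $n_L$ samples errs by $L\delta/4$ or more with probability at most $2(kL)^{-8}$. After such an error, the subsequent regret is still at most $TD\le kU\bar x$. In either non-default option, errors therefore contribute at most $\kappa_L\bar x$.

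In the absence of errors, Screen$(L)$ keeps every optimal arm and discards every arm with $x_i\ge L$. Its sampling costs $kn_L\delta\bar x$. By Lemma 7,
$$\mathrm{Reg}(\text{Screen}(L))\le V+67\kappa_Lk\bar x-\frac{c_1}\delta\,\big|\{i:x_i\ge L\}\big|.\tag{9}$$

In the absence of errors, Test$(i,L,n)$ replays only if $g_i\ge L\delta$, and always replays if $g_i\ge2L\delta$. Its sampling costs $n_L\delta(x_i+\bar x)$. By Lemma 8,
$$\mathrm{Reg}(\text{Test}(i,L,n))\le V+132\kappa_L(x_i+\bar x)-c_2g_in\,\mathbb P^*\{N_i\ge n\}\,\mathbf 1\{g_i\ge2L\delta\}.\tag{10}$$

We now weight these bounds by the probabilities $A\delta L$.

*Savings from screening.* The elements of $\mathcal L$ that are at most $x_i$ sum to at least $x_i-L_0$. So the negative terms in (9) save at least $Ac_1k(\bar x-L_0)$.

*Savings from replaying.* Call arm $i$ *remote* if $x_i\ge2\bar x+4L_0$, and put
$$\Gamma:=\sum_{i\text{ remote}}\Delta_i^2\,\mathbb E^*[N_i].$$
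A remote arm has $g_i\ge\Delta_i/2\ge2L_0\delta$. Hence some $L\in\mathcal L$ satisfies $g_i/4<L\delta\le g_i/2$. Moreover, $\sum_{n\in\mathcal N_L}n\mathbf 1\{N_i\ge n\}\ge N_i-n_L$. The negative terms in (10) for this $i$ and $L$ therefore save at least
$$A\delta L\,c_2g_i\big(\mathbb E^*[N_i]-n_L\big)\ge\frac{Ac_2}{16}\Delta_i^2\,\mathbb E^*[N_i]-66A\delta L\kappa_Lx_i.\tag{11}$$

*Costs.* By (7), the weighted terms containing $\kappa_L$ in (9), (10), and (11) total at most
$$1000\,Ak\bar x\sum_{L\in\mathcal L}\frac{\log^2(kL)}L .$$
The sum is $O(\log^2(kL_0)/L_0)=O(\log^2B/B)$, uniformly in $k\ge2$. We fix $B$ so that this total is at most $Ac_1k\bar x/2$. Altogether,
$$\mathrm{Reg}\le V+Ac_1k\Big(L_0-\frac{\bar x}2\Big)-\frac{Ac_2}{16}\Gamma.\tag{12}$$

*Squared gaps.* The default option contributes to $\sum_i\Delta_i^2\mathbb E[N_i]$ at most
$$\Gamma+\delta(2\bar x+4L_0)V\le\Gamma+k(6\bar x+12L_0).$$
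The other options contribute at most $D$ times their probability-weighted regret. This is at most $D(V/k+Ac_1k\bar x/2)\le4k\bar x$, because $D\le k\delta\bar x$ and $DA\le1$. Hence
$$\sum_i\Delta_i^2\,\mathbb E[N_i]\le\Gamma+k(10\bar x+12L_0).\tag{13}$$

Add $\Lambda$ times (13) to (12). By the choice of $A$, the coefficient of $\Gamma$ is nonpositive and that of $k\bar x$ is at most $-1$. The remaining terms are $V+(Ac_1+12\Lambda)kL_0=V+O(\rho k\log^2k)$. ∎

### 4.3 Proof of Theorem 3

Assume $\mu^*>0$, since otherwise the regret is zero. For the analysis, let Phase I run to completion even if $\tau>T$. Define the good event
$$G:=\{|\widehat\mu_i-\mu_i|\le\zeta\mu^*\text{ for all }i\}.$$
The following bound is proved in Appendix C.

**Lemma 10.** *$\mathbb P\{G\}\ge1-T^{-2}$.*

Under $G$, the set $S$ contains every optimal arm, and each $i\in S$ has $\mu_i\ge(1-5\zeta)\mu^*$. In particular, all means in $S$ are within $6\zeta\le\epsilon$ of $\widehat\mu^*$. So the hypotheses of Lemmas 1, 7, and 9 hold in cases (a), (b), and (c), respectively.

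A round in Phase I has conditional expected reward $\bar\mu\ge\mu^*/k$. It follows that $u_t\ge\mu^*/(2k)$ for every $t$. Define
$$u_t':=\mathbb P\{\tau\ge t\}\,\bar\mu+\mathbb E\big[\mu_{I_t}\mathbf 1\{\tau<t,\,G\}\big]+\mathbb P\{\tau<t,\,G^c\}\,\mu^* .$$
Then $0\le u_t'-u_t\le T^{-2}$, and so $\ell(u_t)\le\ell(u_t')+(2k)^\rho T^{-2}$. Applying (3), and then Jensen's inequality to each $u_t'$, we obtain
$$T\cdot\mathrm{NR}_p\le\sum_t\ell(u_t)\le1+\mathbb E[\tau]\,\ell(\bar\mu)+\mathbb E\Big[\mathbf 1_G\sum_{\tau<t\le T}\ell(\mu_{I_t})\Big].\tag{14}$$

*Phase I.* Since $\mathbb E[\tau]=H/\bar\mu$ and $\ell(\bar\mu)\le Dk^\rho$, the middle term is at most
$$K:=k^{\rho+1}HD/\mu^*.$$

*Phase II.* Fix an outcome of Phase I in $G$, and let $F$ be the conditional expectation of the last sum in (14). It suffices to prove that $K+F\le V+O(\rho k\log^2k)$. For $i\in S$, inequality (3) gives
$$\ell(\mu_i)\le\Delta_i\left(1+\frac{2\rho\Delta_i}{\mu^*}\right)\le\Delta_i(1+10\rho\zeta).$$

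In cases (a) and (b), Phase II has regret at most $V-c_1U/k$, by Lemma 1 with (F1) and by Lemma 7. As $T$ is large,
$$K+F\le V-\frac{c_1U}k+30\rho\zeta U+k^{\rho+1}H\le V .$$

In case (c), we have $\mu^*\ge\epsilon$, so $\ell(\mu_i)\le\Delta_i+\Lambda\Delta_i^2$. Also, $K\le k^{\rho+2}H\delta\bar x/\epsilon\le k\bar x$, because $H\delta=O(\sqrt k\,T^{-1/6})$. Lemma 9 now gives the required bound. ∎

**Remark 1.** The proof uses only that $\pi^*$ has worst-case regret at most $V$ and that $U/20\le V\le3U$. Any algorithm with such a guarantee can replace $\pi^*$. For instance, (F2) yields an efficient algorithm with Nash regret at most $\sqrt{8k/T}+O(k\log^2k/T)$.

**Remark 2.** The absolute constants in Theorem 3 are very large and have not been optimized. Those in Theorem 1 come from a subsequence argument and are not explicit.

## 5 Conclusion and Future Work

For bounded rewards and polynomially large horizons, the guarantee of [BKMS23] can be improved to the exact minimax average regret plus $O(k\log^2k/T)$. No algorithm can reduce this excess below $\Omega(k/T)$. For generalized means, the excess at large horizons is linear in the inequality aversion $1-p$.

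A factor of $\log^2k$ remains between the bounds. It comes from the confidence level of the tests and the number of cell counts, and we conjecture that the true order is $k/T$. It would also be useful to extend the upper bound to all $T\ge k$, and to make the analogous comparison between anytime algorithms.

## Appendix A: Proof of Lemma 1

Let $b:=1/(8\epsilon)=125000$. Run the algorithm of (2) with $\alpha=\sqrt2$ and horizon $\lceil T/b\rceil$. Answer each request by pulling the requested arm $b$ times. For means in $[0,4\epsilon]$, report the OR of the rewards. For means in $[1-4\epsilon,1]$, report their AND.

The reported mean of arm $i$ is $f(\mu_i)$, where $f(z)=1-(1-z)^b$ or $f(z)=z^b$, respectively. On the relevant interval, $f'\ge b(1-4\epsilon)^{b-1}\ge b/2$. So a block's real regret $b\Delta_i$ is at most twice its reported gap $f(\mu^*)-f(\mu_i)$. Hence
$$\mathrm{Reg}\le6\sqrt{k\lceil T/b\rceil}\le6\sqrt{2kT/b}\le U/40. \qquad∎$$

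## Appendix B: Missing Proofs from Section 3.1

**Proof of Claim 3.** Pull each arm $\lceil T^{1/4}\rceil$ times, at cost $o(U)$. With probability $1-o(1/T)$, all empirical means are accurate to within $\epsilon/4$.

If the largest empirical mean lies in $[2\epsilon,1-2\epsilon]$, run $\pi^*$. Otherwise, run the corresponding algorithm of Lemma 1 on the arms whose empirical means are within $\epsilon/2$ of the largest. When the estimates are accurate, these arms include an optimal arm and satisfy the hypothesis of that lemma.

This algorithm has regret at most $V+o(U)$ on every instance. When $\mu^*\notin[\epsilon,1-\epsilon]$, its regret is at most $U/40+o(U)\le V/2+o(U)$. By (1), such instances have $Q$-probability $o(1)$. ∎

**Proof of Claim 5.** We apply the standard change-of-measure argument [ACFS02, GMS19] to each round separately.

Let $\mathbb P_0$ correspond to the instance with all means $1/2$. Let $\mathbb P_j$ correspond to raising arm $j$ to $1/2+0.8\delta$. Put
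$$\kappa:=\mathrm{kl}\big(\tfrac12,\tfrac12+0.8\delta\big)=(1.28+o(1))\,k/T.$$
For any algorithm, (F3) and data processing give
$$\mathrm{kl}\big(\mathbb P_0\{I_t=j\},\mathbb P_j\{I_t=j\}\big)\le\kappa\sum_{s<t}\mathbb P_0\{I_s=j\}.$$

Average over $j$, and put $q_t:=\frac1k\sum_j\mathbb P_j\{I_t=j\}$. Since $\mathrm{kl}$ is jointly convex,
$$\frac{t\kappa}k\ge\mathrm{kl}(1/k,q_t)\ge\Big(1-\frac1k\Big)\log\frac1{1-q_t}-h_2(1/k),$$
where $h_2$ is the binary entropy. As $k\to\infty$, this gives $1-q_t\ge(1-o(1))e^{-1.28t/T}$ uniformly in $t\le T$.

The regret averaged over $j$ equals $0.8\delta\sum_t(1-q_t)$. Therefore
$$v\ge0.8\cdot\frac{1-e^{-1.28}}{1.28}>0.45. \qquad∎$$

## Appendix C: Missing Proofs from Section 4

**Proof of Lemma 7.** Take $\mathcal A_k:=\pi^*$. For $j<k$, we mix two algorithms whose bounds depend in opposite ways on
$$h:=\frac1j\sum_{i\le j}\frac1{1+x_i}.$$
Since $T$ is large, $\delta\le\epsilon/48$.

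*The first algorithm.* Choose a source arm $i\in[j]$ uniformly at random. Run $\pi^*$ on the $j$ real arms together with $k-j$ dummy arms. When a dummy is requested, pull arm $i$. Report $0$ with probability $\lambda:=24\delta/\epsilon$, and report the reward otherwise.

Given $i$, the simulated instance is Bernoulli with optimal mean $\mu^*$. Its regret is at most $V$, and each dummy request earns $\lambda\mu_i\ge24\delta$ more than it reports, in expectation.

Fix a dummy $f$. Its gap is at least $24\delta$ and $V\le3T\delta$, so $\mathbb P\{N_f\ge T/2\}\le1/4$. If its mean is changed to $\mu^*+24\delta$, the same reasoning makes this probability at least $3/4$. By Pinsker's inequality and (F3),
$$\frac12\le\mathbb E[N_f]\;\mathrm{kl}\big((1-\lambda)\mu_i,\ \mu^*+24\delta\big)\le\mathbb E[N_f]\cdot\frac{\big(48\delta(1+x_i)/\epsilon\big)^2}{\epsilon/4}.$$
So each dummy saves at least $c'/(\delta(1+x_i)^2)$, for an absolute constant $c'>0$. Averaging over $i$ and using Jensen's inequality and $1/\delta=U/k$, we obtain
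$$\mathrm{Reg}\le V-c'\,\frac{k-j}k\,h^2\,U.\tag{15}$$

*The second algorithm.* Use (2) with $\alpha=200$, and put $y:=\mathrm{Reg}/U$. By Cauchy–Schwarz,
$$\sum_i\sqrt{\mathbb E[N_i]}\le\Big(jh\sum_i(1+x_i)\,\mathbb E[N_i]\Big)^{1/2}\le U\sqrt{h(1+y)}.$$
Hence
$$y\le\frac2\alpha+\alpha\sqrt{h(1+y)}\le\frac{3+y}\alpha+\frac{\alpha^3h}4.$$
It follows that $y\le\frac1{60}+\frac{\alpha^3h}2\le\frac1{40}+C'h^2$ for an absolute constant $C'$. By (F1),
$$\mathrm{Reg}\le V-\frac U{40}+C'h^2U.\tag{16}$$

*The mixture.* Let $c'':=\min\{1/2,\,c'/(2C')\}$. The algorithm $\mathcal A_j$ runs the second algorithm with probability $c''(k-j)/k$, and the first otherwise. In the weighted sum of (15) and (16), the coefficient of $h^2$ is nonpositive. This proves the lemma with $c_1:=c''/40$. ∎

**Proof of Lemma 10.** The arms that produce the $H$ unit rewards are i.i.d., with arm $i$ having probability $\mu_i/(k\bar\mu)$. By Hoeffding's inequality,
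$$\left|\frac{H_i}H-\frac{\mu_i}{k\bar\mu}\right|\le\frac\zeta{4k}\quad\text{for all }i,$$
except with probability at most $2k\exp(-H\zeta^2/(8k^2))$.

The rewards in Phase I are i.i.d. Bernoulli$(\bar\mu)$. Apply the multiplicative Chernoff bounds to their partial sums at the two times $\lfloor H/((1\pm\zeta/2)\bar\mu)\rfloor$. This gives $|H/\tau-\bar\mu|\le\zeta\bar\mu/2$, except with probability $2\exp(-\Omega(H\zeta^2))$.

When both estimates hold,
$$|\widehat\mu_i-\mu_i|\le\frac\zeta4\cdot\frac H\tau+\frac{\mu_i}{\bar\mu}\left|\frac H\tau-\bar\mu\right|\le\frac{\zeta\bar\mu}2+\frac{\zeta\mu_i}2\le\zeta\mu^* .$$
Since $H\zeta^2\ge T^{1/12}$ and $T\ge k^{C\rho}$, the total failure probability is at most $T^{-2}$. ∎
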